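# Controllability and global convergence of energy-based learning in resistive networks with hidden nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based learning trains an analog circuit through its terminals, while each resistor adapts to the voltage across it. With hidden nodes the cost is not convex, and the general convergence guarantees are local or end at a stationary point. We treat the training samples as control inputs and show that Contrastive Learning is controllable. Under an explicit connectivity condition, and for generic device responses, arbitrarily small samples at as few as four terminals steer all conductances from every initial state exactly to any interior state outside one corner of their range. Consequently, Contrastive Learning interleaved with random samples converges almost surely to zero error on data realisable in this region. The resistors may be nonlinear, and the numbers of hidden and output nodes are arbitrary.

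**Index Terms.** Energy-based learning; Nonlinear controllability; Network analysis and control

## I. Introduction

A network of adjustable resistors can be trained without access to its interior. Input potentials are applied, the outputs are first left free and then driven towards a target, and each resistor changes its conductance according to the two voltages it has seen. Contrastive Learning [1], Equilibrium Propagation [2] and Coupled Learning [3] all follow this pattern, and circuits of this kind have been built [4]. The few terminals are the only means of influencing a possibly very large number of parameters.

Whether this influence suffices is understood when every node is a terminal. Huijzer, Chaffey, Besselink and van Waarde [5] proved that the contrastive cost of a linear network is then convex, and deduced global convergence. Van Waarde, Scellier and Nguyen [6] extended this to monotone nonlinear resistors. With hidden nodes, they showed that convexity is lost and that a subsequence of the iterates approaches a stationary point. McGinnis, Li and Mori [7] proved local convergence of related rules near nondegenerate solutions. McGinnis, Kline and Mori [8] found a conserved mass and proved convergence for one input and one output, provided no conductance vanishes. They left open which other quantities are conserved. Dangol [9] traced further conservation laws to parts of the circuit separated by the inputs and to degeneracies such as series branches. These results do not decide whether a network with hidden nodes can be trained to do everything it can represent.

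We answer this question for devices whose response to an update is generic. Our main result, Theorem 4, characterises the graphs on which the updates generate, through Lie brackets, every direction that preserves the mass. On these graphs the discrete algorithm is exactly controllable from every initial state. The key steps show that any obstruction must split into contributions of single branches (Lemmas 8 and 9), and that no exceptional states remain (Lemma 10). Theorem 11 then gives almost sure global convergence for a training procedure that knows neither the graph nor the conductances.

Two limitations should be stated at the outset. The results need some mismatch between devices, which may be arbitrarily small, and we give no bound on the training time in terms of network size. Section VI shows that the theorems can fail for identical devices, and that the training problem is NP-hard.

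Our approach joins circuit theory with geometric control. Samples are treated as controls in machine teaching [10], and Lie brackets were used to count conservation laws of gradient flows in [11]. Generic pairs of vector fields are controllable [12], but our fields are fixed by Kirchhoff's laws up to one function of one variable per branch. Memristors have been programmed one at a time through switches [13], and designed boundary signals were used to train networks in simulations [14].

Section II describes the networks and Section III the algorithm. Controllability is proved in Section IV and convergence in Section V. Section VI contains examples. Three lemmas on linear circuits are proved in the Appendix.

### A. Notation

We write $e_k$ for a standard basis vector, $\odot$ for the entrywise product, $x^2=x\odot x$, and $\|\cdot\|$ for the Euclidean norm. The symbols $\nabla$ and $\partial_k$ denote differentiation with respect to the conductances $g$ and $g_k$. The *neighbours* of a set of nodes are the nodes outside it that are adjacent to it. In estimates, $c$ and $C$ are positive constants that may change between occurrences.

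## II. Problem formulation

### A. Resistive networks

Let $\mathcal G$ be a simple connected graph with $B$ oriented branches and incidence matrix $D$. Its nodes are divided into $N_I\ge1$ inputs, $N_O\geq 1$ outputs, and any number of hidden nodes. Inputs and outputs are called *terminals*. Let $\mathcal V_R$ be the set of hidden and output nodes. The rows of $D$ belonging to the inputs, the hidden nodes and $\mathcal V_R$ form $D_I$, $D_H$ and $D_R$.

Potentials $p$ give branch voltages $v=D^\top p$. Branch $k$ carries the current $g_kf_k(v_k)$, where $f_k:\mathbb R\to\mathbb R$ is real analytic with $f_k(0)=0$, $f_k'>0$ and $f_k'(0)=1$. Linear resistors correspond to $f_k(x)=x$. The conductances lie in
$$\mathcal C=[\epsilon,\kappa]^B,\qquad 0<\epsilon<\kappa<\infty .$$

Let $F(v)$ have entries $2\int_0^{v_k}f_k$, so that $F(v)=v^2$ in the linear case. When some potentials are imposed, the others minimise the energy $g^\top F(D^\top p)$. In those variables the energy is coercive and has a positive definite Hessian. The minimiser is therefore unique, and it is analytic in $g$ and in the imposed potentials. We denote by $p_O(g,p_I)$ the output potentials when only the input potentials $p_I$ are imposed.

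**Assumption 1.** No branch joins two inputs, $\mathcal V_R$ induces a connected subgraph, and $N_I+N_O\ge4$.

This assumption is in force throughout. Its first two parts are normalisations: a branch between inputs affects no output, and different components of $\mathcal V_R$ are separate circuits sharing their inputs.

We call the network *irreducible* if

1. every nonempty set of hidden nodes has at least three neighbours, and
2. every nonempty subset of $\mathcal V_R$ has at least two neighbours.

The first condition excludes hidden subcircuits that act as a single resistor. The second excludes parts through which the inputs drive no current.

### B. Problem statement

A *sample* is a pair $u=(p_I,p_O^D)$ of input potentials and desired output potentials. The trainer can act on the network only by presenting samples.

**Objective 1.** Given $g^0$ and $g^*$, find finitely many samples under which the learning rule takes $g^0$ to $g^*$.

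**Objective 2.** Given data $u_\ell=(p_{I\ell},p_{O\ell}^D)$, $\ell=1,\dots,n$, use only terminal measurements to make the conductances converge to some $g^*$ with $p_O(g^*,p_{I\ell})=p_{O\ell}^D$ for all $\ell$.

## III. The Contrastive Learning algorithm

Let $v^F$ be the voltages of the free state, in which only $p_I$ is imposed. Let $v^C$ be those of the clamped state, in which the outputs are also held at $p_O^D$. Hidden nodes are free in both states. The contrastive cost is
$$Q(g,u)=g^\top\big(F(v^C)-F(v^F)\big).$$
The gradient formula below goes back to [1]; see also [5], [6].

**Lemma 1.** *We have $\nabla Q=F(v^C)-F(v^F)$. Put $r=p_O^D-p_O(g,p_I)$. For $g\in\mathcal C$ and $u$ in a bounded set,*
$$c\|r\|^2\le Q\le C\|r\|^2,\qquad \|\nabla Q\|\le C\|r\|,\qquad\|\nabla Q\|\le C\|u\|^2 .$$

*Proof.* In each state the energy is stationary in the potentials that are not imposed, which gives the formula. As a function of $r$, the cost has minimum $0$ at $r=0$. Its Hessian is a Schur complement of a positive definite matrix, so compactness gives the first bounds. The second holds because $\nabla Q$ is smooth and vanishes at $r=0$. The third holds because both voltage vectors are $O(\|u\|)$. ∎

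A physical device reacts to an update by an amount that depends on its state. As in analog in-memory training [15], we describe this by a *response* $\mu=(\mu_1,\dots,\mu_B)$ of smooth positive functions on $[\epsilon,\kappa]$, which we extend smoothly to a slightly larger interval. Put $M(g)=\operatorname{diag}(\mu_k(g_k))$, and let $P_{\mathcal C}$ be the projection onto $\mathcal C$.

**Algorithm 1 (Contrastive Learning).** Fix $g^0\in\mathcal C$ and $\gamma>0$. At time $t$, present a sample $u^t$ and set $g^{t+1}=T_{u^t}(g^t)$, where
$$T_u(g)=P_{\mathcal C}\big(g-\gamma M(g)\nabla Q(g,u)\big).\tag{1}$$

Each branch uses only its own conductance and its two voltages. The update rule of [5], [6] has $\mu_k\equiv1$.

## IV. Controllability of Contrastive Learning

A single update has at most $N_I+N_O$ degrees of freedom, however large $B$ is. We show that the other directions arise because updates do not commute.

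### A. Preliminaries on Lie brackets

We count the members of a family of vector fields among its iterated Lie brackets, and write $e^{tV}$ for the flow of $V$.

**Theorem 2** (Chow–Rashevskii, see [16, §3.2]). *Suppose the iterated brackets of a family of smooth vector fields span every tangent space of a connected $n$-dimensional manifold. Then any two points are joined by finitely many forward or backward integral curves of the family. Moreover, for every point $x$ there are members $V_1,\dots,V_n$ such that $t\mapsto e^{t_nV_n}\cdots e^{t_1V_1}(x)$ has rank $n$ at some arbitrarily small $t\in\mathbb R^n$.*

### B. Contrastive Learning as a control system

Small samples see only the linearised network. With $G=\operatorname{diag}(g)$, define
$$L=D_RGD_R^\top,\qquad \Delta=\det L,\qquad W=D_R^\top L^{-1}D_R .$$
For an input $s$ and an output $o$, put
$$v^s=(I-WG)D_I^\top e_s,\qquad\delta^o=D_R^\top L^{-1}e_o,\qquad X^{so}=v^s\odot\delta^o .$$
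Here $v^s$ is the free voltage vector for $p_I=e_s$. The voltages $\delta^o$ arise when the inputs are grounded and a unit current enters at $o$. As in the Hessian computation of [5], differentiating $L^{-1}$ gives
$$\partial_mv_k^s=-W_{km}v_m^s,\quad\ \partial_m\delta_k^o=-W_{km}\delta_m^o,\quad\ \partial_mW_{kl}=-W_{km}W_{ml}.\tag{2}$$

Define the vector fields $V^{so}=MX^{so}$. For one fixed output $o$, define also $V^0=-M(\delta^o)^2$.

**Lemma 3.** *Let $V=V^{so}$ and $h\in\mathbb R$, or let $V=V^0$ and $h\ge0$. There is a sample $u(g,h)$, continuous in $(g,h)$ and zero at $h=0$, such that, uniformly on $\mathcal C$ as $h\to0$,*
$$T_{u(g,h)}(g)=P_{\mathcal C}\big(g+hV(g)+O(|h|^{4/3})\big).\tag{3}$$

*Proof.* Let $q^o$ be the output part of $L^{-1}e_o$. Take $p_I=ae_s$ and $r=bq^o$. To first order, the free and clamped voltages are $av^s$ and $av^s+b\delta^o$. Since $\nabla Q$ is analytic and vanishes for $b=0$,
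$$\nabla Q=2abX^{so}+b^2(\delta^o)^2+O\big(|b|(a^2+b^2)\big).$$
For $V^{so}$ choose $a=h^{1/3}$ and $b=-a^2/(2\gamma)$. For $V^0$ choose $a=0$ and $b=\sqrt{h/\gamma}$. ∎

We call (3) a *step of size $h$ along $V$*. Kirchhoff's law $D_RGv^s=0$ gives $g^\top X^{so}=0$. Hence the fields $V^{so}$ preserve
$$E(g)=\sum_{k=1}^B\int_\epsilon^{g_k}\frac{x}{\mu_k(x)}\,dx,\tag{4}$$
which is the mass of [8] in the present notation. The field $V^0$ strictly decreases $E$. We call $\mu$ *regular* if, at every $g\in\mathcal C$, the iterated brackets of the $V^{so}$ span the whole $(B-1)$-dimensional space $\ker dE(g)$.

We will increase the mass by using the projection at the lower bound. This leads to the target set
$$\mathcal D=\{g\in\operatorname{int}\mathcal C: E(g)<E^*\},\qquad E^*=\max\{E(g): g\in\mathcal C,\ \min_kg_k=\epsilon\}.$$
If the summands of (4) are used as coordinates, $\mathcal D$ is an open box with one corner removed, and this corner has at most $1/B!$ of the volume. Every $g\in\mathcal C$ has a positive multiple in $\overline{\mathcal D}$, and scaling $g$ does not change the minimisers of the energy. Thus $\overline{\mathcal D}$ realises every input-output map that $\mathcal C$ does.

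### C. The main result

**Theorem 4.**

*a) If the network is irreducible, the regular responses form an open and dense set in the $C^\infty$ topology. For every sufficiently large $\nu$, Lebesgue-almost every response consisting of polynomials of degree at most $\nu$ is regular. If the network is not irreducible, no response is regular.*

*b) Let $\mu$ be regular, and let $\gamma,\alpha>0$. For every $g^0\in\mathcal C$ and $g^*\in\mathcal D$, there is a finite sequence of samples of norm less than $\alpha$ under which Algorithm 1 takes $g^0$ exactly to $g^*$.*

We first compute the span of the brackets at a generic state, and then exclude exceptional states. In Lemmas 5–10 the network is irreducible. The first three concern only linear circuits, and their proofs are in the Appendix.

**Lemma 5.** *a) For every $g>0$, no nontrivial partition of the branches makes $W(g)$ block diagonal, and some $X^{so}(g)$ is nonzero.*

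*b) None of the rational functions $W_{kl}$, $v_k^s$, $\delta^o_k$ is identically zero, and $\Delta$ is an irreducible polynomial.*

**Lemma 6.** *For $k\ne l$, there is no rational function $\rho(g)$ such that $v_k^s=\rho v_l^s$ and $\delta_k^o=\rho\delta_l^o$ for all $s$ and $o$.*

**Lemma 7.** *Let $\lambda_1,\dots,\lambda_B$ be real polynomials of degree at most two such that $\sum_k\lambda_k(g_k)X_k^{so}\equiv0$ for all $s$ and $o$. Then there is a constant $b$ with $\lambda_k(g_k)=bg_k$ for all $k$.*

Lemma 7 concerns conservation laws that are sums over branches, like those in [8], [9]. The main task is to reduce every possible obstruction to this form.

Introduce an indeterminate $z_{k,j}$ for each derivative $\mu_k^{(j)}(g_k)$, $j\ge0$, and put $z_{k,-1}=g_k$. We call $z_{k,-1},z_{k,0},\dots$ the *variables of branch $k$*. Let $\mathbb F$ be the field of real rational functions of all these variables. For $Y\in\mathbb F^B$, differentiation along $MY$ is the derivation
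$$\hat Y=\sum_kz_{k,0}Y_k\Big(\partial_k+\sum_{j\ge0}z_{k,j+1}\frac{\partial}{\partial z_{k,j}}\Big).$$
The fields $\mu_k(g_k)\partial_k$ commute. The Lie bracket of $MY$ and $MZ$ is therefore $M[Y,Z]$, where $[Y,Z]=\hat YZ-\hat ZY$.

We will use the following observation twice. Let $X=X^{so}$ and $j\geq -1$, and suppose $\varphi\in\mathbb F$ involves no $z_{k,i}$ with $i>j$. Then
$$\frac{\partial(\hat X\varphi)}{\partial z_{k,j+1}}=\chi X_k\frac{\partial\varphi}{\partial z_{k,j}},\qquad\chi=\begin{cases}z_{k,0},&j\ge0,\\1,&j=-1.\end{cases}\tag{5}$$

Let $\mathcal L\subseteq\mathbb F^B$ be the $\mathbb F$-span of the iterated brackets of the $X^{so}$. It is closed under brackets, by the Leibniz rule. It is orthogonal to $g$, because $E$ is conserved for every response. Put $\mathcal L_k=\{Y\in\mathcal L:Y_k=0\}$.

**Lemma 8.** *The space $\mathcal L_k$ has a basis that involves no variable of branch $k$.*

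*Proof.* Take the basis in reduced echelon form. Suppose it involves a variable of branch $k$, and let $z_{k,j}$ be the highest one. Let $Y$ be a basis vector and $X=X^{so}$. By Lemma 5, $X_k\neq0$, and
$$Z=[X,Y]-\frac{[X,Y]_k}{X_k}X\in\mathcal L_k .$$
The basis is free of $z_{k,j+1}$, so $\partial Z/\partial z_{k,j+1}\in\mathcal L_k$.

Since $Y_k=0$, the vector $\hat YX=\sum_{l\ne k}z_{l,0}Y_l\,\partial_lX$ is free of $z_{k,j+1}$. So is $[X,Y]_k=-\hat YX_k$. It follows from (5) that $\partial Y/\partial z_{k,j}\in\mathcal L_k$. This vector vanishes in all pivot positions, so it is zero. Thus no basis vector involves $z_{k,j}$, a contradiction. ∎

**Lemma 9.** *The space $\mathcal L$ has dimension $B-1$.*

*Proof.* The proof has two steps.

*Step 1: any two coordinates are linearly independent on $\mathcal L$.* No coordinate vanishes on $\mathcal L$, by Lemma 5. Suppose that $Y_k=\omega Y_l$ for all $Y\in\mathcal L$, where $k\ne l$. Applying this to the $X^{so}$ gives nonzero rational functions $\rho(g),\sigma(g)$ with
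$$v_k^s=\rho v_l^s,\qquad\delta_k^o=\sigma\delta_l^o,\qquad\omega=\rho\sigma$$
for all $s$ and $o$.

The $v^s$ span a space of dimension $N_I-1$, and the $\delta^o$ one of dimension $N_O$. By Assumption 1, one of these dimensions is at least two. We treat the first case. The second follows by exchanging $v$ and $\delta$, which obey the same equation (2).

Choose a branch $m$ and inputs $s,s'$ such that $v=v_m^{s'}v^s-v_m^sv^{s'}$ has $v_l\ne0$. Then $v_m=0$, and (2) gives $\partial_mv=-W_{mm}v$. Since $v\odot\delta^o\in\mathcal L_m$, Lemma 8 shows that $\mathcal L$ contains
$$\partial_m(v\odot\delta^o)=-W_{mm}\,v\odot\delta^o-\delta_m^o\,v\odot We_m .$$
Hence $v\odot We_m\in\mathcal L$. Comparing its entries $k$ and $l$ gives $W_{km}=\sigma W_{lm}$.

On the other hand, differentiating $v^s_k=\rho v^s_l$ gives
$$(W_{km}-\rho W_{lm})v_m^s=-(\partial_m\rho)v_l^s\quad\text{for all }s.$$
By the choice of $m$, the vectors $(v_m^s)_s$ and $(v_l^s)_s$ are independent, so $W_{km}=\rho W_{lm}$. As $W_{lm}\ne0$, we get $\rho=\sigma$, contrary to Lemma 6.

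*Step 2: every vector orthogonal to $\mathcal L$ is a multiple of $g$.* Fix generic real values for the $z_{k,j}$ with $j\ge0$, and let $g$ vary in a small box around a generic $\bar g>0$. Evaluating bases gives real spaces $\mathcal L(g)$ and $\mathcal L_k(g)$ of the generic dimensions. Fix one $X=X^{so}$. Throughout the box:

- $X_k(g)\ne0$ and $\mathcal L(g)=\mathcal L_k(g)\oplus\mathbb RX(g)$ for every $k$;
- $\mathcal L_k(g)$ does not depend on $g_k$, by Lemma 8;
- no nonzero vector with at most two nonzero entries is orthogonal to $\mathcal L(g)$, by Step 1.

By the first two properties, if $\lambda\perp\mathcal L(g)$ and only $g_k$ is changed, orthogonality can be restored by changing only $\lambda_k$. Starting from any $\bar\lambda\perp\mathcal L(\bar g)$, the required value is
$$\lambda_k(g_k)=-\sum_{l\ne k}\bar\lambda_l\,\frac{v_l^s}{v_k^s}\,\frac{\delta_l^o}{\delta_k^o},$$
with the other conductances held at $\bar g$. The Sherman–Morrison formula shows that both ratios are affine in $g_k$. Indeed,
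$$\frac{v_l^s}{v_k^s}(\bar g+\tau e_k)=\Big((1+\tau W_{kk})\frac{v_l^s}{v_k^s}-\tau W_{lk}\Big)(\bar g),$$
and likewise for $\delta^o$. So $\lambda_k$ is a polynomial of degree at most two.

We claim that $\lambda(g)=(\lambda_k(g_k))_k$ is orthogonal to $\mathcal L(g)$ on the whole box. We use induction on the number of coordinates in which $g$ differs from $\bar g$. The claim is known if there is at most one. Otherwise let $k$ and $l$ be two of them. Reset $g_k$ to $\bar g_k$, apply the induction hypothesis, and change $g_k$ back. This gives $\lambda'\perp\mathcal L(g)$ that agrees with $\lambda(g)$ except possibly at $k$. In the same way we obtain $\lambda''\perp\mathcal L(g)$ that agrees with $\lambda(g)$ except possibly at $l$. The third property forces $\lambda'=\lambda''$, so both equal $\lambda(g)$.

Thus the relations of Lemma 7 hold on the box, and hence identically. We conclude that $\bar\lambda=b\bar g$. ∎

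We next pass from generic states to all states. Let $\mathcal A=\mathbb R[g,\Delta^{-1}][z_{k,j}:j\ge0]$, and let $\mathcal A_n$ be the subring with $j\le n$. Let $\mathfrak a\subseteq\mathcal A$ be the ideal generated by the minors of order $B-1$ of all matrices whose columns are iterated brackets of the $X^{so}$. Lemma 9 says that $\mathfrak a\ne0$. Let $\mathcal Z_n$ be the set of real points $(z_{k,j})_{j\le n}$, with all $g_k>0$ and $z_{k,0}>0$, at which $\mathfrak a\cap\mathcal A_n$ vanishes.

**Lemma 10.** *For some $n$, the semialgebraic set $\mathcal Z_n$ is empty or has codimension greater than $B$.*

*Proof.* Suppose not. We construct a nonzero prime ideal that is stable under all $\hat X=\hat X^{so}$, and then show that it must be zero.

*Step 1: the prime ideal.* Since $\mathcal Z_{n+1}\subseteq\mathcal Z_n\times\mathbb R^B$, the codimension is nondecreasing, and hence constant from some $n_0$ on. For each $n\ge n_0$, the Zariski closure of $\mathcal Z_n$ then contains the full cylinder over a top-dimensional irreducible component of the closure of $\mathcal Z_{n_0}$. One component serves for infinitely many $n$. Choose a point $\bar z\in\mathcal Z_{n_0}$ on it, with conductances $\bar g$. Then $\mathfrak a$ is contained in the prime ideal $\mathfrak q$ generated by the $z_{k,j}-\bar z_{k,j}$ with $-1\le j\le n_0$.

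For any iterated bracket $Y$ we have $\hat XY=[X,Y]+HY$, where $H$ is the matrix over $\mathcal A$ with columns $z_{l,0}\partial_lX$. The product rule for minors shows that $\hat X\mathfrak a\subseteq\mathfrak a$.

Let $\mathfrak p$ be the largest ideal contained in $\mathfrak q$ that is stable under all $\hat X$. It contains $\mathfrak a$. It is prime, because in an algebra over a field of characteristic zero, the largest ideal inside a prime ideal that is stable under a given set of derivations is prime [17, Lemma 3.3.2].

For $n\ge n_0$, the height of $\mathfrak p_n=\mathfrak p\cap\mathcal A_n$ is at most that of $\mathfrak q\cap\mathcal A_n$, namely $B(n_0+2)$. Also, $\mathfrak p_n\mathcal A_{n+1}$ is a prime of the same height as $\mathfrak p_n$, and it is contained in $\mathfrak p_{n+1}$. The heights stabilise, so these inclusions are eventually equalities. Hence $\mathfrak p$ is generated by some $\mathfrak p_n$.

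*Step 2: active branches.* Call branch $k$ *active* if $X_k\notin\mathfrak p$ for some $X=X^{so}$. We claim that $\mathfrak p$ is then stable under $\partial/\partial z_{k,j}$ for every $j\ge-1$.

By Step 1 this holds for large $j$. Suppose it holds for all indices above $j$. By Taylor's formula, the coefficients of any element of $\mathfrak p$, viewed as a polynomial in the $z_{k,i}$ with $i>j$, belong to $\mathfrak p$. So $\mathfrak p$ is generated by elements $\varphi$ free of these variables. For such $\varphi$, (5) gives $\chi X_k\,\partial\varphi/\partial z_{k,j}\in\mathfrak p$. Neither $\chi$ nor $X_k$ lies in $\mathfrak p$, so $\partial\varphi/\partial z_{k,j}\in\mathfrak p$. The claim follows by downward induction.

*Step 3: all branches are active.* By Lemma 5a at $\bar g$, some branch is active. Let $l$ be active, with $v_l^s\delta_l^o\notin\mathfrak p$, and let $k$ be inactive. Then $v_k^s$ or $\delta_k^o$ lies in $\mathfrak p$. Applying $\partial_l$ and using (2) gives $W_{kl}\in\mathfrak p$, so $W_{kl}(\bar g)=0$. If there were inactive branches, $W(\bar g)$ would thus be block diagonal, contrary to Lemma 5a.

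So the proper ideal $\mathfrak p$ is stable under all partial derivatives. Every nonzero polynomial has a derivative that is a nonzero constant, and therefore $\mathfrak p=0$. This contradicts $\mathfrak a\ne0$. ∎

We can now prove the main result.

*Proof of Theorem 4a.* Let the network be irreducible, take $n$ from Lemma 10, and let $\nu\ge n$. Consider polynomial responses of degree at most $\nu$. For each $g$, the map from their coefficients to $(\mu_k^{(j)}(g_k))_{k,\,0\le j\le n}$ is linear and onto. The pairs $(g,\mu)$ that are mapped into $\mathcal Z_n$ therefore form a semialgebraic set of codimension greater than $B$. Its projection to the coefficient space has measure zero. For $\mu$ outside this projection, at every $g\in\mathcal C$ some minor is nonzero, so $\mu$ is regular.

Density follows by polynomial approximation. Openness follows because finitely many brackets suffice on the compact set $\mathcal C$.

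Conversely, suppose that a nonempty subset of $\mathcal V_R$ has only one neighbour. Every $v^s$ vanishes on a branch $k$ touching it. All brackets then have zero $k$-th entry, and they cannot span $\ker dE$.

Finally, suppose that a set of hidden nodes has exactly two neighbours. The set $S$ of branches touching it has at least two elements. It omits some branch, as there are at least four terminals. On $S$, all $v^s$ and $\delta^o$ are multiples of one vector that depends only on $g_S$. The $S$-part of each $V^{so}$ is thus a scalar function times one fixed vector field in the variables $g_S$. Brackets preserve this property. However, $\ker dE$ projects onto $\mathbb R^S$, so $\mu$ is not regular. ∎

*Proof of Theorem 4b.* Let $\mathcal R$ be the closure of the set of states reachable from $g^0$ with samples of norm less than $\alpha$. By continuity, $\mathcal R$ is invariant under these updates, and in particular under small steps (3). Repeated steps form an Euler scheme with local error $O(|h|^{4/3})$. In $\operatorname{int}\mathcal C$ they therefore converge, locally uniformly, to the flows of $\pm V^{so}$ and $V^0$.

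*Step 1: $\mathcal R$ meets $\operatorname{int}\mathcal C$.* Choose $g\in\mathcal R$ for which $S=\{k:g_k\in\{\epsilon,\kappa\}\}$ has the fewest elements, and suppose $S\ne\emptyset$. All points of $\mathcal R$ near $g$ have the same coordinates on $S$. At each of them $V_k^{so}=0$ for all $k\in S$, since otherwise a small step of suitable sign would make $S$ smaller.

Along Euler iterates near $g$, the projection therefore affects only the error term in (3). These iterates converge to the integral curves of $\pm V^{so}$. So all concatenations of such curves from $g$ stay in $\mathcal R$, and keep $g_S$ fixed, as long as they remain near $g$. The fields and all their brackets then have zero $S$-part at $g$, contrary to regularity.

*Step 2: $\mathcal D\subseteq\mathcal R$.* The level sets $\Sigma_a=\{g\in\operatorname{int}\mathcal C:E(g)=a\}$ are convex in the coordinates given by (4), so they are connected. By Theorem 2, $\mathcal R$ contains each $\Sigma_a$ that it meets. Let $\mathcal I$ be the set of these levels $a$. It is nonempty, and it is closed in the interval $E(\operatorname{int}\mathcal C)$. The flow of $V^0$ shows that it contains a left neighbourhood of each of its points. Hence $a\in\mathcal I$ implies $(0,a]\subseteq\mathcal I$.

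Now let $a\in\mathcal I$ with $a<E^*$. For some $k$, the set
$$\{g: E(g)=a,\ g_k=\epsilon,\ \epsilon<g_l<\kappa\text{ for }l\ne k\}$$
is a nonempty manifold of dimension $B-2$. It lies in $\overline{\Sigma_a}\subseteq\mathcal R$. By regularity, the fields $V^{so}$ cannot all be tangent to it. So $V_k^{so}(g)\ne0$ for some $s,o$ and some point $g$ of this manifold.

Take a small step of size $h$ along $V^{so}$, with $hV_k^{so}(g)<0$, followed by a step of size $-h$. The projection cancels the first change of $g_k$ but not the second. The result is
$$g+|hV_k^{so}(g)|\,e_k+O(|h|^{4/3}),$$
an interior point of mass greater than $a$. It follows that $\mathcal I\supseteq(0,E^*)$.

*Step 3: exact arrival.* Choose $g'\in\mathcal D$ and a small $\bar\tau>0$ with $e^{\bar\tau V^0}(g')=g^*$. Theorem 2 gives a composition $\Phi_t$ of $B-1$ flows of the $V^{so}$ such that $t\mapsto\Phi_t(g')$ has rank $B-1$ at a small $\bar t$. Since $V^0$ is transversal to the level sets, the map
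$$(t,\tau)\mapsto e^{\tau V^0}\circ\Phi_{\bar t}^{-1}\circ\Phi_t(g')$$
is a local diffeomorphism at $(\bar t,\bar\tau)$, where its value is $g^*$. By Brouwer's theorem, every continuous map uniformly close to it on a small ball also takes the value $g^*$. We obtain such a map by replacing $g'$ with a nearby reachable state, and each flow with a large fixed number of steps (3). Every value of this map is reachable from $g^0$. ∎

**Remark 1.** Theorem 4b also holds for Coupled Learning and for Equilibrium Propagation with quadratic cost, at any fixed positive nudging strength. Each small clamped state is the nudged state for a suitable small target, so these rules can perform the same updates.

**Remark 2.** For a regular response, every function on $\operatorname{int}\mathcal C$ that is conserved by the flows of all $V^{so}$ is a function of $E$. In linear networks these fields span the small-nudge velocities. For generic devices on irreducible networks, this settles the question in [8, Remark 3.1], without any assumption on the form of the conserved quantity.

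## V. Randomised Contrastive Learning

The samples in Theorem 4 depend on the conductances, which the trainer does not know. To meet Objective 2, we draw them at random. Given data $u_1,\dots,u_n$, define
$$Q(g)=\frac1n\sum_{\ell=1}^nQ(g,u_\ell),\qquad J(g)=\frac1n\sum_{\ell=1}^n\|p_O(g,p_{I\ell})-p_{O\ell}^D\|^2 .$$
The error $J$ can be measured at the terminals. Let $K>0$ be a Lipschitz constant of $\nabla Q$ on $\mathcal C$, and let $\mu_{\max}$ be the largest value of any $\mu_k$ on $[\epsilon,\kappa]$.

**Algorithm 2 (Randomised Contrastive Learning).** Fix $g^0\in\mathcal C$, $\gamma,\alpha>0$ and $\pi\in(0,1)$. At each time $t$, independently of the past:

1. With probability $1-\pi$, train on the data: $g^{t+1}=P_{\mathcal C}(g^t-\gamma M(g^t)\nabla Q(g^t))$.
2. Otherwise, draw $\zeta$ uniformly from the ball of radius $\alpha$ in $\mathbb R^{N_I+N_O}$, and apply (1) with the sample $J(g^t)\zeta$.

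The resistors follow the same local rule in both cases. All randomness enters at the terminals.

**Theorem 11.** *Let $\mu$ be regular and let $g^0\in\mathcal C$ be arbitrary.*

*a) For every $\eta>\min_{\mathcal C}J$, the first time at which $J(g^t)<\eta$ has finite mean, bounded uniformly in $g^0$.*

*b) Suppose that some point of $\mathcal C$ fits the data exactly, and that $\gamma<2/(K\mu_{\max})$. Then, with probability one, $g^t$ converges to a point $g^*$ satisfying $p_O(g^*,p_{I\ell})=p_{O\ell}^D$ for all $\ell$.*

*Proof.* a) The set $U=\{g\in\mathcal C:J(g)<\eta\}$ is relatively open. It meets $\overline{\mathcal D}$ by scale invariance, and hence it meets $\mathcal D$. From any $g\notin U$, Theorem 4 gives samples of norm less than $\alpha\eta$ that lead into $U$. Before the first entry we have $J\ge\eta$, so each sample used has the form $J(g^t)\zeta$ with $\|\zeta\|<\alpha$.

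By continuity, all nearby initial states and nearby values of the $\zeta$'s also lead into $U$. As $\mathcal C\setminus U$ is compact, there are $t_0$ and $\beta>0$ such that, from every state, $U$ is visited within $t_0$ steps with probability at least $\beta$. The mean hitting time is at most $t_0/\beta$.

b) We adapt the finite-length argument for descent methods [18]. It uses the Łojasiewicz inequality [19, Thm. 3.1]: if a subanalytic function $\varphi$ has closed domain and is continuous on it, then near each critical point $x$ we have $|\varphi-\varphi(x)|^\theta\le C\operatorname{dist}(0,\partial\varphi)$ for some $\theta<1$.

Apply this to $Q$ plus the indicator function of $\mathcal C$, at each point of the compact zero set of $Q$. We obtain $\theta\in[\frac12,1)$ and $\bar Q\in(0,1]$ such that
$$Q(g)^\theta\le C\operatorname{dist}\big(0,\nabla Q(g)+N_{\mathcal C}(g)\big)\quad\text{whenever }Q(g)\le\bar Q,\tag{6}$$
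where $N_{\mathcal C}$ is the normal cone. Put $\psi=Q^{1-\theta}$, and consider $g$ with $0<Q(g)\le\bar Q$.

Let $g^+$ be the result of a data step, and put $d=\|g^+-g\|$. Since $\mathcal C$ is a box and $M$ is diagonal,
$$-\nabla Q(g)-\gamma^{-1}M(g)^{-1}(g^+-g)\in N_{\mathcal C}(g^+).$$
With the Lipschitz bound and (6), this gives
$$Q(g^+)\le Q(g)-\Big(\frac1{\gamma\mu_{\max}}-\frac K2\Big)d^2,\qquad Q(g^+)^\theta\le Cd .$$
By Lemma 1, $\|\nabla Q\|\le C\sqrt Q$, so $\sqrt Q$ is Lipschitz on $\mathcal C$. Therefore
$$\sqrt{Q(g)}\le\sqrt{Q(g^+)}+Cd\le Cd^{1/(2\theta)},$$
that is, $d\ge cQ(g)^\theta$. Concavity of $x^{1-\theta}$ now yields
$$\psi(g^+)\le\psi(g)-cQ(g)^{-\theta}d^2\le\psi(g)-c\big(d+Q(g)^\theta\big).$$

By Lemma 1, a random step has length at most $CJ(g)^2\le CQ(g)^2$. It increases $Q$ by at most $CQ(g)^{5/2}$, and hence $\psi$ by at most $CQ(g)^{5/2-\theta}$. Both the length and the increase of $\psi$ are $o(Q(g)^\theta)$. After reducing $\bar Q$, we obtain
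$$\mathbb E\Big[\psi(g^{t+1})+c\|g^{t+1}-g^t\|+cQ(g^t)^\theta\ \Big|\ g^t\Big]\le\psi(g^t)\tag{7}$$
whenever $Q(g^t)\le\bar Q$. This also holds at $Q=0$, where neither step moves the state.

Start from a state with $\psi\le\frac12\bar Q^{1-\theta}$, and stop when $Q>\bar Q$. By (7), the stopped process $\psi(g^t)$ is a nonnegative supermartingale. The maximal inequality shows that it is never stopped with probability at least $\frac12$. Summing (7) shows that, almost surely on this event,
$$\sum_t\|g^{t+1}-g^t\|<\infty\quad\text{and}\quad\sum_tQ(g^t)^\theta<\infty.$$
So $g^t$ converges to a zero of $Q$.

By a) and $Q\le CJ$, a starting state of this kind is reached almost surely from everywhere, and so again after every stop. By the strong Markov property, almost surely only finitely many stops occur. Finally, zeros of $Q$ fit the data by Lemma 1. ∎

## VI. Examples

### A. Stacked crossbar arrays

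Every 3-connected graph that satisfies Assumption 1 and has $N_I\ge2$ is irreducible. So is every stack of crossbar arrays with at least one hidden layer, provided the input and hidden layers have width at least three. Indeed, a nonempty subset of $\mathcal V_R$ has among its neighbours the entire layer before the first one it meets. Three inputs and one output thus suffice to program a stack of any depth and width.

The same example shows why mismatch is needed. Take one hidden layer, linear resistors, identical responses and equal initial conductances. Every update commutes with permutations of the hidden nodes. In the free state, the hidden nodes therefore always share one potential, and all outputs equal it. No sequence of samples can make two outputs differ. By Theorem 4, an arbitrarily small perturbation of the responses makes all of $\mathcal D$ reachable.

### B. A hard training problem

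The next result indicates that no general polynomial bound should be expected in Theorem 11.

**Proposition 12.** *For irreducible linear networks with two inputs and one sample, it is NP-hard to distinguish between the following cases:*

- *some $g\in\mathcal C$ fits the sample exactly;*
- *every $g>0$ leaves an error of at least $\frac14$ at some output.*

*This holds with input potentials $\pm1$ and $\kappa/\epsilon\le B$.*

*Proof.* Deciding whether a 3-uniform hypergraph can be 2-coloured without a monochromatic triple is NP-complete [20]. We may assume that the hypergraph is connected, by joining components with triples that each contain a new vertex. Let it have $m$ triples.

For each vertex, take a hidden node joined to both inputs. For each triple, take two outputs with targets $\pm\frac14$, each joined to the three corresponding hidden nodes. The network is irreducible. Put $\epsilon=1$ and $\kappa=6m+3$.

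Given a proper colouring, assign the potentials $\pm\frac12$ to the hidden nodes by colour. Give each output total conductance $6$ to its neighbours of the same sign and $2$ to the others, shared equally. This balances the currents at the outputs. The net current between a hidden node and the outputs has magnitude $a\le3m$. Conductance $3+2a$ to the input of the same sign, and $1$ to the other input, balances that node.

If there is no proper colouring, then for every $g$ some triple has potentials that are all nonnegative or all negative. Its two outputs are convex combinations of these potentials, so one of them misses its target by at least $\frac14$. ∎

## VII. Conclusions

We have characterised the resistive networks on which, for generic devices, the contrastive updates generate every direction that preserves the mass. On these networks the terminals control all conductances, and a randomised training procedure converges from every initial state on all realisable data. Hidden nodes can make training slow, but they do not put any realisable task out of reach.

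Two questions remain open. The first is whether identical devices with $\mu_k\equiv1$ are controllable away from symmetric states. Our proof uses the independence of the derivatives of the responses and does not decide this. The second is which architectures admit short sequences of samples that can be computed efficiently.

## Appendix

Let $\widehat{\mathcal G}$ be the loopless multigraph obtained by merging all inputs into one node. Its space of circulations is $\ker D_R$. By the matrix-tree theorem, $\Delta$ is the sum of $\prod_{k\in\mathcal T}g_k$ over its spanning trees $\mathcal T$. For the graph-theoretic facts used below, including Menger's theorem, see [21].

### A. Proof of Lemma 5

The merged node is not a cut vertex of $\widehat{\mathcal G}$, because $\mathcal V_R$ is connected. No other node is one, by the second irreducibility condition. Hence any two branches lie on a common cycle of $\widehat{\mathcal G}$.

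a) Suppose $W(g)$ is block diagonal. Then $\ker W=\ker D_R$ is invariant under restriction to one block. Restricting a cycle that meets both blocks gives a nonzero circulation on a proper part of a cycle, which is impossible.

Next, let $k$ join an input $s$ to a node $x\in\mathcal V_R$. The set $\mathcal V_R$ is connected and adjacent to at least two inputs. By the maximum principle, $(L^{-1})_{xo}>0$, and the potential at $x$ for $p_I=e_s$ is less than $1$. Hence $X_k^{so}(g)\ne0$.

b) The relation $W_{kl}\not\equiv0$ is reflexive and symmetric, and it is transitive by the last identity in (2). By a), it has only one class. The vectors $v^s$ and $\delta^o$ are nonzero, so (2) now shows that none of their entries vanishes identically.

Finally, $\Delta$ has degree one in each variable. In a nontrivial factorisation, the factors would involve disjoint sets of variables. For $k$ and $l$ belonging to different factors we would have $0=\partial_k\partial_l\log\Delta=-W_{kl}^2$, a contradiction. ∎

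### B. Proof of Lemma 6

Hold all terminals of the linear network at given potentials. Let $\phi_k$ be the linear functional, with coefficients rational in $g$, that maps these potentials to the voltage on branch $k$. The vectors $v^s$ and $\delta^o$ span the voltage vectors of such states. We must therefore show that $\phi_k$ and $\phi_l$ are linearly independent.

First let $k$ and $l$ share a node, so that they have three endpoints. There are three disjoint paths from these endpoints to the terminals. Otherwise Menger's theorem would give a nonempty set of hidden nodes with at most two neighbours.

Let the conductances on these paths tend to infinity. Comparison with a potential that is constant on each path shows that the power stays bounded. Each endpoint therefore takes, in the limit, the potential of its own terminal. The limits of $\phi_k$ and $\phi_l$ are independent, which proves this case. In particular, no $\phi_k$ is zero.

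Now let $k$ and $l$ be disjoint, and suppose $\phi_k=\rho\phi_l$. This is impossible if all four endpoints are terminals, so one of them is hidden. Put
$$y=(D_HGD_H^\top)^{-1}D_H(e_k-\rho e_l)\ne0,$$
and extend $y$ by zero to the terminals. Identity (2) holds for the $\phi_k$ with $D_H$ in place of $D_R$. Differentiating $\phi_k=\rho\phi_l$ thus gives
$$(D^\top y)_m\,\phi_m=-(\partial_m\rho)\,\phi_l\quad\text{for every branch }m.$$

Let $S$ be a connected component of the set of nodes on which $y$ takes a given nonzero value. It consists of hidden nodes, and $\phi_m$ is proportional to $\phi_l$ for every branch $m$ leaving $S$. At a generic $g$, any terminal potentials in $\ker\phi_l$ therefore give zero current on all these branches. The potential is then constant on $S$. Hence $\phi_m$ is proportional to $\phi_l$ for every branch touching $S$. Two such branches share a node, which contradicts the first case. ∎

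### C. Proof of Lemma 7

Write $\lambda_k=a_k+b_kg_k+c_kg_k^2$. Since $X^{so}$ is homogeneous, the relations hold separately for the constant, linear and quadratic parts. Let $\xi$ be one of the derivations $\sum a_k\partial_k$, $\sum b_kg_k\partial_k$ and $\sum c_kg_k^2\partial_k$.

The potential at $o$ for $p_I=e_s$ is $w=-e_o^\top L^{-1}D_RGD_I^\top e_s$, and $\nabla w=-X^{so}$. So $\xi w=0$. Write $w=N/\Delta$, where $N$ is a polynomial of the same degree as $\Delta$. Since $w$ is not constant, $\Delta$ does not divide $N$. From $N\xi\Delta=\Delta\xi N$ and the irreducibility of $\Delta$, it follows that $\xi\log\Delta$ is a polynomial. Recall that $\partial_k\log\Delta=W_{kk}$.

*Constant part.* Put $L_a=D_R\operatorname{diag}(a)D_R^\top$. The polynomial $\xi\log\Delta=\operatorname{tr}(L^{-1}L_a)$ is homogeneous of degree $-1$, so it is zero. Applying $\xi$ again gives $\operatorname{tr}((L^{-1}L_a)^2)=0$. As $L$ is positive definite, $L_a=0$.

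The relation now reads $e_o^\top L^{-1}x=0$, with the constant vector $x=D_R\operatorname{diag}(a)D_I^\top e_s$. Applying $\partial_k$ gives $\delta_k^o(D_R^\top L^{-1}x)_k=0$ for every $k$, so $x=0$ by Lemma 5. Thus $D_R\operatorname{diag}(a)D^\top=0$. Each $-a_k$ is an entry of this matrix, so $a=0$.

*Linear part.* Here $\xi\log\Delta$ is constant, so $\sum_{k\in\mathcal T}b_k$ is the same for all spanning trees. Any two branches lie on a common cycle, so there are two spanning trees that differ by exchanging them. Hence all $b_k$ are equal.

*Quadratic part.* Let the columns of $\Gamma$ be a basis of $\ker D_R$. Put $\Lambda=\Gamma^\top G^{-1}\Gamma$ and $\Lambda_c=\Gamma^\top\operatorname{diag}(c)\Gamma$. The orthogonal projections onto $G^{1/2}\operatorname{im}D_R^\top$ and $G^{-1/2}\ker D_R$ sum to the identity, which gives
$$\Pi:=G-GWG=\Gamma\Lambda^{-1}\Gamma^\top .$$
Therefore $\operatorname{tr}(\Lambda^{-1}\Lambda_c)=\sum_kc_kg_k-\xi\log\Delta$ is a linear form in $g$. It stays bounded when a single $g_m$ tends to infinity, because no nonzero circulation is supported on one branch. So this form is zero. Differentiating it with respect to the resistances $1/g_k$ in the direction $c$ gives $\operatorname{tr}((\Lambda^{-1}\Lambda_c)^2)=0$. Hence $\Lambda_c=0$.

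Consequently, for every circulation $i$ there is a unique potential $y(i)$, linear in $i$ and zero at the inputs, such that
$$c\odot i=D^\top y(i).\tag{8}$$
The assumed relation is $(G\delta^o)^\top(c\odot Gv^s)=0$. Since $D_RG\delta^o=e_o$, it says that $y_o(Gv^s)=0$ for all $g$. The derivatives
$$\partial_m(Gv^s)=\frac{v_m^s}{g_m}\,\Pi e_m$$
span $\ker D_R$ at a generic $g$, by Lemma 5. Thus $y_o(i)=0$ for all circulations $i$ and outputs $o$.

Let $\mathcal V_0$ be the set of nodes of $\widehat{\mathcal G}$ at which $y(i)$ vanishes for every $i$. It contains all terminals. Suppose that a branch $l$ joins $x\notin\mathcal V_0$ to $x'\in\mathcal V_0$. Every nonempty set of nodes outside $\mathcal V_0$ is hidden, so at least three branches leave it. By Menger's theorem, there are two paths from $x$ to $\mathcal V_0$ that avoid $l$ and share no branch.

Since $l$ lies on a cycle, there is also a path from $x'$ to $x$ that avoids $l$. Follow it from $x'$ until it first meets one of the two paths, and continue along that one to $x$. Together with $l$, this gives a cycle that shares no branch with the other path. Let $i$ be its unit circulation. By (8), $y(i)$ is constant along the other path, so $y_x(i)=0=y_{x'}(i)$. Hence $c_l=0$. But then (8) gives $y_x=y_{x'}=0$ for every circulation, contrary to $x\notin\mathcal V_0$.

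So $\mathcal V_0$ contains all nodes, and $c\odot i=0$ for every circulation. Every branch lies on a cycle, and therefore $c=0$. ∎
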